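# Speed Limits for Online Gradient Critics in Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the online kernel critic of Niu et al. can converge in time when its gain, its centers, and its bounded-speed probing trajectory are optimized. The closed loop is smooth, has dimension $n\ge2$, and has a single, nondegenerate equilibrium. Data are noise-free, centers are sufficiently dense, and errors are worst-case over the unit ball of the native space. Consider a radial kernel with native space $W^{k,2}$, where $s=k-1-n/2>1$. Along a trajectory chosen independently of the data, no gain, however large or data-dependent, brings the uniform Hamiltonian error below $cT^{-s/(s+n)}$ by time $T$. If the trajectory can be steered freely and $s\le n$, this exponent is sharp on compact interior sets that avoid the equilibrium. For larger $s$, its analogue in $C^\alpha$ is sharp when $(s-n)/2\le\alpha<s$. Gains bounded independently of $T$ are polynomially slower. For Gaussian and inverse multiquadric kernels, with analytic dynamics and free steering, the optimal exponent is exactly one.

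## I. Introduction

Policy iteration solves a nonlinear optimal control problem by alternately evaluating and improving a feedback law. In online implementations, the evaluation is performed by a critic that follows the gradient of the Hamiltonian error at the current state [2]. The usefulness of a critic depends on the accuracy that its basis permits, and also on the time needed to reach that accuracy.

The first issue is well studied in a reproducing kernel Hilbert space (RKHS). Offline error bounds in terms of the fill distance appear in [3], [4]. Niu et al. [1] give ultimate bounds for the online critic, under persistence of excitation or with a dead zone, but do not determine the length of the transient. The closest results on the second issue are [5], [6]. Chitour, Mason, and Prandi [5] find the order of the *worst* exponential rate of a finite-dimensional gradient flow with given excitation constants, and show that it deteriorates at high gain. Berthier, Bach, and Gaillard [6] prove tight polynomial rates for noiseless kernel regression with independent samples and a fixed step size. Neither result limits what a well-designed gain and trajectory can achieve.

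This work proves such a limit and constructs schedules that attain its exponent in the ranges stated in the abstract. The limit comes from the gradient law itself, since the same data determine the Hamiltonian far more accurately (Section VII). Several ingredients are borrowed. The lower bound resembles the hybrid argument for quantum search [7]. The construction uses Kato's transport [8] and its realization by frequent projections [9], control by holonomy [10], Grover's amplification by two reflections [11], the Solovay–Kitaev theorem, and a multilevel cycle in the spirit of [13]. Grover speedups from frequent measurements are studied in [12]. The new steps are a drift estimate that is independent of the gain, a reflection generated at the equilibrium, and a sampling inequality for loops.

## II. Problem Statement

Consider $\dot x=f(x)+g(x)u$ on $\Omega=[-1,1]^n$, $n\ge2$, and a feedback $\mu$. We assume throughout that $F\triangleq f+g\mu$ is $C^\infty$, that it vanishes only at the origin, and that $DF(0)$ is invertible. The value function $v$ for the running cost $r$ solves $Av=-r$, where $Av\triangleq F\cdot\nabla v$.

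Let $v$ belong to the native space $H$ of a kernel $\mathfrak K$, and define $\ell_x\in H$ by $(\ell_x,w)=(Aw)(x)$. The critic of [1] is
$$\partial_t\hat v=-a(t)\,(A\hat v+r)(x(t))\,\Pi\ell_{x(t)} .$$
Here $\Pi=I$ for the ideal law, and $\Pi=\Pi_N$ is the orthogonal projection onto the span of $N$ kernel sections for its realization. The error $e\triangleq v-\hat v$ satisfies
$$\dot e=-a(t)\,(\ell_{x(t)},e)\,\Pi\ell_{x(t)},\tag{1}$$
and $Ae$ is the Hamiltonian error.

A *schedule* consists of a 1-Lipschitz trajectory $x:[0,T]\to\Omega$, an integrable gain $a\ge0$, and an orthogonal projection $\Pi$ such that
$$\|\Pi\ell_x\|\ge\tfrac12\|\ell_x\|\qquad\text{for all }x\in\Omega .\tag{2}$$
Normalization and dead zones are particular choices of $a$. The quantity of interest is
$$\mathcal E_\alpha(T,D)\triangleq\inf_{\text{schedules}}\ \sup_{\|e(0)\|\le1}\|Ae(T)\|_{C^\alpha(D)} .$$

Bounded probing produces trajectories of bounded speed, so the lower bounds apply to it after rescaling time. The upper bounds use arbitrary 1-Lipschitz paths. These are available when $g$ is continuous and has rank $n$ on $\Omega$, or when the Hamiltonian is evaluated from a model along a virtual path.

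## III. Notation and Preliminaries

Unmarked norms and inner products are those of $H$. We write $(p\otimes q)e=(q,e)p$, and $R_p=I-2p\otimes p$ for a unit vector $p$. Constants $c,C>0$ never depend on $T$ or on the schedule.

### A. Kernels and the Normalized Regressor

The kernel is radial, positive definite, and of one of two types.

* *Sobolev type:* $H=W^{k,2}(\Omega)$ with equivalent norms, and $s\triangleq k-1-n/2>1$. This covers the Sobolev–Matérn and Wendland kernels of class $C^4$ [14].
* *Analytic type:* $\mathfrak K$ is a Gaussian or an inverse multiquadric. In this case $s>1$ is arbitrary.

Let $\partial_i\mathfrak K_x$ represent $w\mapsto\partial_iw(x)$. By radial symmetry, we may scale the kernel so that these $n$ vectors are orthonormal for every $x$. Then $\|\ell_x\|=|F(x)|$. For $x\ne0$ define
$$\sigma(x)\triangleq\ell_x/|F(x)|,\qquad P_x\triangleq I-\sigma(x)\otimes\sigma(x).$$
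The map $x\mapsto\ell_x$ is $C^{s'}$ for every noninteger $s'\le s$, and so is $\sigma$ away from the origin.

For both types, partial derivatives at finitely many points are linearly independent functionals on $H$. Hence $A$ has infinite rank. Moreover, for $\xi\ne0$, the vector $\xi\cdot\nabla\sigma(x)$ represents a functional with nonzero second-order part. Therefore
$$\Sigma_x\triangleq\operatorname{span}\{\partial_i\sigma(x)\}\subset\sigma(x)^\perp$$
has dimension $n$.

Put $u_i=\partial_i\mathfrak K_0$. For each unit vector $\theta\in\mathbb R^n$, the curve $t\mapsto\sigma(tDF(0)^{-1}\theta)$ is $C^1$ up to $t=0$, and
$$\lim_{t\downarrow0}\sigma\big(tDF(0)^{-1}\theta\big)=\textstyle\sum_i\theta_iu_i .\tag{3}$$

The range of $\sigma$ is precompact, and $\Pi_N\to I$ strongly as the fill distance tends to zero. Thus (2) holds for all sufficiently dense centers. By Gronwall's inequality, for fixed $x(\cdot)$ and $a(\cdot)$, the transition operator of (1) with $\Pi_N$ converges in norm to that with $I$. It therefore suffices to prove upper bounds with $\Pi=I$.

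### B. Transport

For a Lipschitz curve $\phi(t)$ of unit vectors, let
$$\dot U=(\dot\phi\otimes\phi-\phi\otimes\dot\phi)U,\qquad U(0)=I.$$
Then $U(t)$ is orthogonal and maps $\phi(0)$ to $\phi(t)$. If $q\perp\phi(0)$, then $q(t)=U(t)q$ satisfies
$$\dot q=-(\dot\phi,q)\,\phi .\tag{4}$$
For a polygonal path $\gamma$ in $\Omega\setminus\{0\}$ of length $|\gamma|$, let $U_\gamma$ be the transport along $\sigma\circ\gamma$. Reversing $\gamma$ inverts $U_\gamma$. If $\gamma$ is closed, is based at $x$, and $q\perp\sigma(x)$, then
$$U_\gamma q-q=-\oint_\gamma(\mathrm d\sigma,q(t))\,P_x\sigma .\tag{5}$$
In particular, $\|U_\gamma-I\|\le C|\gamma|^2$ for closed paths in a fixed compact subset of $\Omega\setminus\{0\}$.

## IV. A Lower Bound for Every Gain

The first lemma bounds the response of the critic to a localized error.

**Lemma 1.** *Let $D\subset\Omega\setminus\{0\}$ be a closed cube, and let $Q\subset D$ be a cube of side $h$. Suppose that $e(0)=w$ is supported in the concentric cube of side $h/2$ and that $|Aw|\le\epsilon$. Let $t_Q$ be the time that a schedule spends in the interior of $Q$. Then*
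$$\max_{t\le T}\|e(t)-w\|\le C\epsilon\big(1+\sqrt{t_Q/h}+t_Q\big),$$
*with $C$ independent of $Q$ and $w$. If $a\le\bar a$, the left side is also at most $\epsilon\sqrt{\bar a\,t_Q}$.*

*Proof.* The vector $d=w-e$ lies in the range of $\Pi$. With all functions evaluated at $x(t)$,
$$\tfrac{\mathrm d}{\mathrm dt}\|d\|^2=2a\,Ad\,(Aw-Ad)\le\tfrac a2(Aw)^2 .\tag{6}$$
This proves the last assertion. It also shows that $\|d\|$ does not increase while $x(t)\notin\operatorname{supp}w$.

While $x(t)\in Q$, put
$$\phi=\frac{\Pi\ell_x}{\|\Pi\ell_x\|},\qquad b=\frac{Aw(x)}{\|\Pi\ell_x\|},\qquad z=(\phi,d),\qquad\tilde a=a\|\Pi\ell_x\|^2 .$$
By (2), $\|\dot\phi\|\le C$ and $|b|\le\bar b\triangleq C\epsilon$. Furthermore,
$$\tfrac{\mathrm d}{\mathrm dt}\|d\|^2=2\tilde az(b-z),\qquad\dot z=\tilde a(b-z)+(\dot\phi,d).$$
Consider $\mathcal V_0=\|d\|^2+(\bar b^2-z^2)_+$. Almost everywhere on the set $|z|\ge\bar b$, we have $\dot{\mathcal V}_0=2\tilde az(b-z)\le0$. Where $|z|<\bar b$, the terms containing the gain cancel, and
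$$\dot{\mathcal V}_0=-2z(\dot\phi,d)\le C\bar b\|d\|.$$

Choose a smooth $\chi$ with values in $[0,1]$, supported in the interior of $Q$, equal to one on $\operatorname{supp}w$, and with $|\nabla\chi|\le C/h$. Set $\mathcal V=(1-\chi(x))\|d\|^2+\chi(x)\mathcal V_0$. By (6), $\dot{\mathcal V}\le0$ outside the interior of $Q$, while inside
$$\dot{\mathcal V}\le C\bar b^2/h+C\bar b\|d\|.$$
Hence $M=\max_t\|d(t)\|$ satisfies $M^2\le\bar b^2+Ct_Q(\bar b^2/h+\bar bM)$, which gives the claim. ∎

**Theorem 1.** *Let the kernel be of Sobolev type, let $0\le\alpha<s$, and let $D\subset\Omega\setminus\{0\}$ be a closed cube. For every $T\ge1$ and every 1-Lipschitz trajectory, there is a smooth $w$ supported in $D$, with $\|w\|\le1$, that has the following property. For every gain and every $\Pi$ satisfying (2), the solution of (1) with $e(0)=w$ satisfies, for all $t\le T$,*
$$\|Ae(t)\|_{C^\alpha(D)}\ge cT^{-\frac{s-\alpha}{s+n}},\qquad\operatorname{osc}_De(t)\ge cT^{-\frac{s+1}{s+n}} .$$
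*For each $\bar a\ge1$, there is also such a $w$ for which all gains $a\le\bar a$ give*
$$\|Ae(t)\|_{C^\alpha(D)}\ge c\,(\bar aT)^{-\frac{s-\alpha}{2s+n}} .$$

*Proof.* Let $\zeta>0$ be a small constant. Partition $D$ into cubes of side $h\in[h_*/2,h_*]$, where $h_*=(\zeta/T)^{1/(s+n)}$. Some cube $Q$, with center $x_Q$, has $t_Q\le CTh^n\le C\zeta h^{-s}$.

Fix a nonzero smooth $w_0$ supported in the ball of radius $1/4$, and put
$$w(x)=h^{s+1}w_0\big((x-x_Q)/h\big).$$
After multiplying $w_0$ by a fixed constant, $\|w\|\le1$. We have $\max|Aw|\asymp h^s$ for small $h$, because $F\neq0$ on $D$ and $\min_{|\theta|=1}\|\theta\cdot\nabla w_0\|_\infty>0$. By Lemma 1, $d=w-e(t)$ satisfies
$$\|d\|\le C\big(h^s+\sqrt\zeta\,h^{(s-1)/2}+\zeta\big).\tag{7}$$
The right side tends to zero with $\zeta$, uniformly in $T\geq1$.

Fix an integer $m>s+1$, and let $x'$ maximize $|Aw|$. Choose a step $y$ of length $h$, parallel to an edge of $D$, such that $x'+my\in D$. The points $x'+jy$, $1\le j\le m$, lie outside $\operatorname{supp}w$. Thus the $m$th difference satisfies $|\Delta_y^mAw(x')|\ge ch^s$.

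The embedding of $W^{k-1,2}$ into the Hölder–Zygmund space of order $s$ [15] gives $|\Delta_y^mAd(x')|\le Ch^s\|d\|$. For small $\zeta$ it follows that
$$\tfrac c2h^s\le|\Delta_y^mAe(x')|\le Ch^\alpha\|Ae\|_{C^\alpha(D)} .$$
The same argument at a maximum of $|w|$, with $|\Delta^m_yd|\le Ch^{s+1}\|d\|$, bounds the oscillation.

For $a\le\bar a$, take $h_*=(\zeta/(\bar aT))^{1/(2s+n)}$. The last assertion of Lemma 1 then replaces (7) by $\|d\|\le C\sqrt\zeta$. ∎

<u>Remark 1</u>: Since $w$ is chosen before the gain, the gain may depend on the data in any way. The trajectory may not. If $\hat v(0)$ solves $A\hat v(0)=-r$ with $r$ positive definite, then $\hat v(0)+w$ solves the same equation for the cost $r-Aw$. This cost is also positive definite for large $T$.

## V. Schedules That Attain the Lower Bound

In this section the kernel is of either type, $\Pi=I$, and $s$ is not an integer. Integer values of $s$ in Theorems 2 and 3 follow by decreasing $s$ slightly.

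Let $\Omega^\circ=\operatorname{int}\Omega\setminus\{0\}$. A *region* $D$ is a connected finite union of closed dyadic cubes in $\Omega^\circ$. Its $C^\alpha$ norm is the maximum of the norms on these cubes. Every compact subset of $\Omega^\circ$ lies in a region.

Fix a region $D$ and a point $x_*\in D$. Let $\mathcal T$ be the compact family of polygonal paths in $D$ that start at $x_*$ and have at most $K_0$ sides. We take $K_0$ so large that these paths reach every point of $D$. Put $G=\sigma(x_*)^\perp$, and extend operators on $G$ by zero on $\sigma(x_*)$.

### A. Reflections from the Gradient Law

Call an operator *reachable in time $t$* if, for every $\varepsilon>0$, it is within $\varepsilon$ in norm of the transition operator of a schedule of duration at most $t+\varepsilon$ that starts and ends at $x_*$. Transition operators are contractions, and times add under composition.

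**Lemma 2.** *Each $P_x$ is reachable in time $C$. If $\gamma$ is a closed polygonal path in $\Omega^\circ$ based at $x_*$, then $U_\gamma|_G$ is reachable in time $|\gamma|$. There is a unit vector $p_0\in G$, with $Ap_0\not\equiv0$, such that $R_{p_0}|_G$ and $(I-p_0\otimes p_0)|_G$ are reachable in finite time.*

*Proof.* Motion with zero gain leaves $e$ unchanged. Resting at $x$ for a short time with a sufficiently large gain approximates $P_x$.

Let $\phi$ be a Lipschitz curve of unit vectors, and let $q(t)$ be as in (4). The projection of $q(t)$ onto $\phi(t+\tau)^\perp$ is $q(t+\tau)+O(\tau^2)\|q\|$, because $\phi(t')$ projects to $O(\tau)$ for $t'\in[t,t+\tau]$. Successive projections along a partition therefore converge in norm to the transport on $\phi(0)^\perp$ as the mesh tends to zero. This proves the second assertion.

Now join $x_*$ to the origin by a polygonal path that ends along the ray in (3) with $\theta=(1,0,\dots,0)$. Its transport $U$ maps $G$ onto $u_1^\perp$. By (3), the projection along any unit vector of $\operatorname{span}\{u_1,u_2\}$ is a limit of projections $P_x$ with $x\to0$. Transport along the half circle
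$$\phi(t)=u_1\cos t+u_2\sin t,\qquad0\le t\le\pi,$$
can thus be approximated in arbitrarily little time. This transport is $-I$ on $\operatorname{span}\{u_1,u_2\}$ and $I$ on the orthogonal complement. On $u_1^\perp$ it is therefore $R_{u_2}$.

Apply either this reflection or the projection along $u_2$, and return along the same path. This gives the two operators with $p_0=U^{-1}u_2$.

If $Ap_0\equiv0$, then $p_0$ is orthogonal to $\sigma$ and its derivatives, so (4) gives $p_0=u_2$. This is impossible, since $u_2$ is a limit of vectors $\sigma(x)$. ∎

We use the Solovay–Kitaev theorem in the following form [16], [17]. If a finite symmetric set generates a dense subgroup of $SO(d)$, $d\ge3$, then its words of length at most $C\log^C(2/\varepsilon)$ form an $\varepsilon$-net for $0<\varepsilon<1$.

**Lemma 3.** *There is a finite-dimensional $Z\subset G$, with $\dim Z\ge3$, that has the following properties.*

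1. *Let $P$ be the orthogonal projection of $H$ onto $G\ominus Z$, and let $O(Z)$ act trivially on $G\ominus Z$. Then $P$ and each element of $O(Z)$ are within $\varepsilon$ of an operator reachable in time $C\log^C(2/\varepsilon)$.*
2. *For each $\pi\in\mathcal T$ with endpoint $x$, and each $i$, there is $q\in Z$ with $\|q\|\le C$ and $(\partial_j\sigma(x),U_\pi q)=\delta_{ij}$ for all $j$.*

*Proof.* Consider polygonal paths in $\Omega^\circ$ that go from $x_*$ to a point, circle a square whose convex hull lies in $\Omega^\circ$, and return the same way. Let $\Gamma$ be the group generated by their transports. Shrinking the squares shows that $\mathcal M=\Gamma p_0$ is path connected. By conjugation, $R_p|_G$ is reachable for each $p\in\mathcal M$. The closed span $\mathcal W$ of $\mathcal M$ is $\Gamma$-invariant.

Let $\pi$ be a polygonal path in $\Omega^\circ$ from $x_*$ to $x$. For a square $\gamma$ of side $\delta$ at $x$ in the $(i,j)$ plane, (5) gives
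$$\delta^{-2}(U_\gamma-I)\to\pm(\partial_i\sigma\otimes\partial_j\sigma-\partial_j\sigma\otimes\partial_i\sigma).$$
These limits span the skew operators on $\Sigma_x$, and they preserve $U_\pi\mathcal W$. Since $n\ge2$, the space $U_\pi\mathcal W$ either contains $\Sigma_x$ or is orthogonal to it. By continuity along $\pi$, the alternative is the same as for the trivial path, and hence the same for all $\pi$.

In the orthogonal case, (4) shows that transport fixes $p_0$. Then $p_0\perp\sigma(x)$ for all $x$, contrary to Lemma 2. Hence $U_\pi^{-1}\Sigma_x\subset\mathcal W$ for all $\pi$. The same reasoning now shows that $A$ vanishes on $G\ominus\mathcal W$, so $\dim\mathcal W=\infty$.

As $\pi$ ranges over $\mathcal T$, the vectors $U_\pi^{-1}\partial_j\sigma(x)$ form a compact subset of $\mathcal W$, and their Gram matrices are uniformly positive. Choose finitely many elements of $\mathcal M$ whose span $Z$ has dimension at least three and approximates this compact set closely. The projections of the vectors onto $Z$ still have uniformly positive Gram matrices. Their dual bases give property 2, which persists if $Z$ is enlarged.

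Since $\mathcal M$ is path connected, we may enlarge and order the list as $p_0,p_1,\dots$ so that each element after $p_0$ is nonorthogonal to an earlier one. We may also arrange that $R_{p_0}R_{p_1}$ is a rotation of infinite order. The closed group generated by the $R_{p_i}$ then contains $O(\operatorname{span}\{p_0,p_1\})$.

Suppose that it contains $O(Z')$, and that the next vector $p$ is not in $Z'$. It also contains $O(R_pZ')$, and $R_pZ'\ne Z'$. Since $\mathfrak{so}(d)$ is a maximal subalgebra of $\mathfrak{so}(d+1)$ for $d\ge2$, it contains $O(Z'+\mathbb Rp)$. By induction it is $O(Z)$.

Apply the Solovay–Kitaev theorem to the products $R_{p_i}R_{p_j}$, and use one more reflection for the other component of $O(Z)$. Finally, $P$ is a product of $\dim Z$ conjugates of $(I-p_0\otimes p_0)|_G$ by elements of $O(Z)$. ∎

A *word* is a finite product of the following letters: the operators $P_x$, the operator $P$, and the elements of $O(Z)$, each of cost one, and the loop transports $U_\gamma|_G$, of cost $1+|\gamma|$. The cost of a word is the sum of the costs of its letters.

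By Lemmas 2 and 3, a word of cost $t\le T$ is within $1/T$ of the transition operator of a schedule of duration at most $Ct\log^C(2T)$. Unused time is spent with zero gain. Since all exponents below are at most one, it suffices to construct words.

### B. Amplification

Direct gradient steps remove the component along a small vector $\psi$ at a rate proportional to $\|\psi\|^2$. The next lemma does so at a rate proportional to $\|\psi\|$.

**Lemma 4.** *Let $W_1,\dots,W_M$ be transports along loops at $x_*$ of length at most $L$, with $\|W_i-I\|\le\frac12$. Let*
$$\psi=P\sum_ic_i(W_iq_i-q_i),\qquad q_i\in Z,\quad\|q_i\|\le L,\quad\sum_i|c_i|\le L .$$
*For every $t\ge1$, there is a word of cost at most $C_LMt$ that equals*
$$S=P-(1-\cos\vartheta)\frac{\psi\otimes\psi}{\|\psi\|^2},\qquad\vartheta=\min\{2t\|\psi\|,\pi/2\},\tag{8}$$
*where $S=P$ if $\psi=0$.*

*Proof.* After rescaling $t$, assume that $\|q_i\|=1$ and $\sum|c_i|\le1$. Write $W_iq_i=z_i+b_i$ with $z_i\in Z$ and $b_i\in G\ominus Z$. Then $\|b_i\|\le\frac12$ and $\psi=\sum c_ib_i$. The reflection $R_{z_i+b_i}=W_iR_{q_i}W_i^{-1}$ has bounded cost.

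We steer a unit vector of $Z$ to a vector in $Z+\psi$. Suppose that it has been steered to $z+b$, with $z\in Z$ and $b=\sum_{j<i}c_jb_j$. Then $\|b\|\le\frac12$, so
$$\|z\|\|z_i\|\ge\tfrac34\ge|c_i/2+(b,b_i)|.$$
An element of $O(Z)$ therefore changes $z$ so that $(z+b,z_i+b_i)=-c_i/2$. The reflection $R_{z_i+b_i}$ then adds exactly $c_ib_i$ to $b$.

After $M$ steps we reach a unit vector $z+\psi$, using an invertible word on $G$ of cost at most $C_LM$. By conjugation, $R_{z+\psi}R_{z/\|z\|}$ has cost at most $C_LM$. It is a rotation of $\operatorname{span}\{z,\psi\}$ through the angle $2\arcsin\|\psi\|$.

Scaling down the $c_i$ yields any smaller angle, in particular $\vartheta/\lceil t\rceil$. Apply that rotation $\lceil t\rceil$ times, and multiply by $P$ on both sides. ∎

### C. A Sampling Inequality for Loops

A *model functional* on $C([0,1]^n)$ is a map $\varphi\mapsto-\oint_\gamma\varphi\,\mathrm dy_i$, where $\gamma$ is a closed polygonal path in $[0,1]^n$ based at $0$. Suppose that all model functionals vanish on $\varphi$. Then each $\varphi\,\mathrm dy_i$ has a potential, so $\varphi$ depends on $y_i$ alone. As $n\ge2$, $\varphi$ is constant.

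We realize a model functional $(\gamma,i)$ as follows. Take $\pi\in\mathcal T$ with endpoint $x$, a small dyadic $\delta$, and the vector $q$ of Lemma 3. Let $V$ be the transport along $1/\delta$ turns of $x+\delta\gamma$, and set
$$W=U_\pi^{-1}VU_\pi,\qquad\Psi=Wq-q .\tag{9}$$
The whole loop has bounded length, and $\|W-I\|\le C\delta$ by (5). Thus Lemma 4 applies to these vectors.

By (4) and (5), the transported vector stays within $C\delta$ of $U_\pi q$ during all the turns. On each turn, therefore, $(\mathrm d\sigma,q(t))=\delta\,(\mathrm dy_i+o(1)|\mathrm dy|)$. Summing (4) over the turns gives
$$U_\pi\Psi=\int\sigma(x+\delta y)\,\mathrm d\nu(y).$$
Here the signed measure $\nu$ tends to the model functional in total variation as $\delta\to0$, uniformly in $\pi$.

For a list $\lambda$ of $K$ model functionals, this produces vectors $\Psi_1,\dots,\Psi_K$ and a list of measures $\lambda'$ with $\lambda'\to\lambda$. For $c\in\mathbb R^K$ put $\Psi_c=\sum c_l\Psi_l$. Since $U_\pi\Psi_c\perp\sigma(x)$,
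$$U_\pi\Psi_c=P_x\Theta_c,\qquad\Theta_c\triangleq c\cdot\lambda'\big[\sigma(x+\delta\,\cdot)-\sigma(x)\big].\tag{10}$$
Let $\mathbb P$ denote the polynomials of degree at most $\lfloor s\rfloor$ that vanish at $0$.

**Lemma 5.** *Let $\alpha\in(0,s)$ be a noninteger. There are sets $\mathcal F_j\subset H$, $j\ge0$, each consisting of at most $C2^{jn}$ vectors of norm at most $C2^{-js}$, such that*
$$\|Ae\|_{C^\alpha(D)}\le C\sup_{j\ge0}\ \max_{\Psi\in\mathcal F_j}2^{j\alpha}|(\Psi,e)|\qquad\text{for all }e\in H.\tag{11}$$
*The elements of $\mathcal F_0$ have the form $\sigma(y)$. All others have the form $\Psi_c$, with $|c|=1$ and one fixed list $\lambda$.*

*Proof.* We first show that, for each $\zeta>0$, there is a list $\lambda$ such that
$$\operatorname{dist}_\infty(\varphi,\mathbb P)\le\zeta\inf_{p\in\mathbb P}\|\varphi-p\|_{C^\alpha}+C_\zeta\operatorname{dist}(\lambda'\varphi,\lambda'\mathbb P)\tag{12}$$
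whenever $\varphi(0)=0$ and $\lambda'$ is sufficiently close to $\lambda$.

The set of $\varphi$ with $\varphi(0)=0$, $\|\varphi\|_{C^\alpha}\le1$, and $\operatorname{dist}_\infty(\varphi,\mathbb P)\ge\zeta$ is compact in the uniform norm. For each such $\varphi$, some finite list is injective on $\mathbb P\oplus\mathbb R\varphi$, and this persists near $\varphi$. A finite cover gives a single list, which we take injective on $\mathbb P$. On the compact set, $\operatorname{dist}(\lambda'\varphi,\lambda'\mathbb P)$ is then bounded below for all $\lambda'$ near $\lambda$. Homogeneity and invariance under adding elements of $\mathbb P$ give (12).

A *cell of level $j$* is a cube $x+\delta[0,1]^n$, with $\delta=2^{-j}$ and $x\in\frac\delta2\mathbb Z^n$, that lies in one of the cubes of $D$. Take $j_0$ so large that the preceding constructions apply for $j\ge j_0$. For each cell of level $j\geq j_0$, choose a path in $\mathcal T$ ending at $x$. Put into $\mathcal F_j$ the vectors $\Psi_c$, where $c$ runs through an orthonormal basis of $(\lambda'\mathbb P)^\perp$. Taylor's formula in (10) gives
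$$\|\Psi_c\|\le\|\Theta_c\|\le C\delta^s .$$

Let $\beta=(\sigma,e)=Ae/|F|$, and put $\varphi(y)=\beta(x+\delta y)-\beta(x)$. Then $c\cdot\lambda'\varphi=(\Theta_c,e)$. Both $\Theta_c-P_x\Theta_c$ and, by (4), $U_\pi\Psi_c-\Psi_c$ are integrals of $\sigma$ against measures on $D$ of total variation at most $C\delta^s$. Hence
$$\operatorname{dist}(\lambda'\varphi,\lambda'\mathbb P)\le C\max_c|(\Psi_c,e)|+C\delta^s\|\beta\|_{C(D)} .\tag{13}$$
Taylor's formula also gives $\inf_p\|\varphi-p\|_{C^\alpha}\le C_1\delta^\alpha\|\beta\|_{C^\alpha(D)}$, with $C_1$ independent of $\zeta$.

On a cube, the $C^\alpha$ norm is equivalent to $\|\beta\|_\infty+\sup|y|^{-\alpha}|\Delta_y^{\lfloor s\rfloor+1}\beta|$, the supremum being over stencils in the cube [15]. Every small stencil lies in a cell of comparable size, and these differences annihilate polynomials of degree $\lfloor s\rfloor$. The remaining stencils contribute at most $C_\zeta\|\beta\|_{C(D)}$. Thus (12) and (13) imply
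$$\|\beta\|_{C^\alpha(D)}\le C_2\zeta\|\beta\|_{C^\alpha(D)}+C_\zeta\sup_{j\ge j_0}\max_{\Psi\in\mathcal F_j}2^{j\alpha}|(\Psi,e)|+C_\zeta\|\beta\|_{C(D)},$$
with $C_2$ independent of $\zeta$.

Fix $\zeta=1/(4C_2)$. For a sufficiently fine finite net $Y\subset D$, the last term is at most $C_\zeta\max_Y|\beta|+\frac14\|\beta\|_{C^\alpha(D)}$. Set $\mathcal F_0=\sigma(Y)$, and $\mathcal F_j=\emptyset$ for $0<j<j_0$. Absorbing the $C^\alpha$ terms proves (11). ∎

### D. Rates of Convergence

**Theorem 2.** *Let the kernel be of Sobolev type, let $D$ be a region, and let $0\le\alpha<s$ and $\eta>0$. Then, for $T\ge1$,*
$$\mathcal E_\alpha(T,D)\le C_\eta T^{-\rho+\eta},\qquad\rho=\min\Big\{\frac{s-\alpha}{s+n},\frac12\Big\}.$$
*Consequently, if $\alpha\ge(s-n)/2$, then*
$$\mathcal E_\alpha(T,D)=T^{-\frac{s-\alpha}{s+n}+o(1)} .$$

*Proof.* By increasing $\alpha$ slightly, we may assume that it is a positive noninteger.

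Call a word $S$ *positive* if it is self-adjoint and $0\le S\le I$. Put $\mathcal D_S(e)^2=\|e\|^2-\|Se\|^2$. Say that $S$ *controls $\Psi$ with constant $\kappa$* if
$$|(\Psi,Se)|\le\kappa\,\mathcal D_S(e)\qquad\text{for all }e.$$
Positive words have two properties.

(a) If $S$ controls $\Psi$ with constant $\kappa$, then $S^m$ does so with constant $\kappa/\sqrt m$. This follows from the spectral theorem and the inequality $mz^{2m-2}(1-z^2)\le1-z^{2m}$ on $[0,1]$.

(b) The palindrome $S=S_1S_2\cdots S_l\cdots S_2S_1$ is positive. If $S_i$ controls $\Psi$ with constant $\kappa$, then $S$ does so with constant $\kappa+\sqrt{i-1}\,\|\Psi\|$. Indeed, the quantities $\mathcal D^2$ of the successive factors add up to $\mathcal D_S(e)^2$, and each factor satisfies $\|e'-S_je'\|\le\mathcal D_{S_j}(e')$. The $i-1$ factors applied after the last $S_i$ thus move the vector by at most $\sqrt{i-1}\,\mathcal D_S(e)$.

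Each $\Psi\in\mathcal F_j$ is controlled with constant $C2^{-js}$ by a positive word of cost at most $C2^{js}$. For $j=0$, use $P_y$. For $j>0$, use (8) with $\psi=P\Psi$ and $t=2^{js}$. If $\psi\ne0$, then
$$\mathcal D_S(e)\ge\sin\vartheta\,\frac{|(\psi,e)|}{\|\psi\|},\qquad\sin\vartheta\ge\min\{t\|\psi\|,1\}.$$
Hence $|(\Psi,Se)|\le|(\psi,e)|\le\max\{1/t,\|\psi\|\}\,\mathcal D_S(e)$.

Fix a large integer $b$ and put $\Lambda=2^b$. Constants may now depend on $b$. For $i\ge0$, let block $i$ be the union of the $\mathcal F_j$ with $b(i-1)<j\le bi$. It has at most $C\Lambda^{in}$ elements. Merge their words by (b), at most $\Lambda$ at a time, along a tree of depth at most $in+C$. Each level of the tree at most doubles the total cost and adds at most $\sqrt\Lambda\|\Psi\|$ to the constant.

We obtain a positive word $X_i$, of cost at most $C(2^n\Lambda^{s+n})^i$, that controls block $i$ with constant $C(i+1)\Lambda^{-is}$. For an empty block take $X_i=I$.

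With $m=\lceil\Lambda^{2(s-\alpha)}\rceil$, define
$$\Phi_0=X_0,\qquad\Phi_i=\Phi_{i-1}^m\,X_i\,\Phi_{i-1}^m .$$
Property (b) costs nothing for the outer factor. By (a), $\Phi_J$ therefore controls block $i\le J$ with constant
$$C(i+1)\Lambda^{-is}m^{-(J-i)/2}\le C(J+1)\Lambda^{-i\alpha}\Lambda^{-J(s-\alpha)} .$$
For $j>bJ$, use $\|\Psi\|\le C2^{-js}$. Then (11) yields
$$\|A\Phi_Je\|_{C^\alpha(D)}\le C(J+1)\Lambda^{-J(s-\alpha)}\|e\|.$$

Let $\omega=\max\{s+n,2(s-\alpha)\}$. Since $2m\le2^n\Lambda^\omega$, the cost of $\Phi_J$ is at most
$$C\sum_{i\le J}(2m)^{J-i}(2^n\Lambda^{s+n})^i\le C(J+1)\Lambda^{J(\omega+n/b)} .$$
Choose $b$ large, and then choose the largest $J$ whose schedule fits in time $T$. This gives the exponent $(s-\alpha)/\omega=\rho$ up to $\eta$. The last assertion follows from Theorem 1. ∎

For smooth kernels, the exponent $1/2$ in Theorem 2 can be exceeded.

**Theorem 3.** *For a kernel of either type, a region $D$, $\eta>0$, and $T\ge1$,*
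$$\mathcal E_0(T,D)\le C_\eta T^{-\frac{s-1}{s+5(n+1)/2}+\eta}.$$

*Proof.* Fix a list $\lambda$ that is injective on $\mathbb P$, and a small dyadic $\delta$. For bounded $\xi\in\mathbb R^n$, there is a bounded $c$ such that $c\cdot\lambda'p=\xi\cdot\nabla p(0)$ for all $p\in\mathbb P$. By (10) and Taylor's formula,
$$\Psi_c=\delta\,U_\pi^{-1}(\xi\cdot\nabla\sigma(x))+O(\delta^s).\tag{14}$$

Join $x_*$ to each $y\in D\cap\delta\mathbb Z^n$ by a path in $\mathcal T$, with each side parametrized affinely by a unit interval. Along this path put $\kappa(t)=U(t)^{-1}\dot\sigma(t)$. This function is bounded in $C^{s-1}$ on each side. At each parameter in $\delta\mathbb Z$, form the vectors (9) for the corresponding initial piece of the path. Altogether this gives $M\le C\delta^{-n-1}$ vectors $\Psi_i$.

Suppose that $e\in G$, $\|e\|\le1$, and $|(\Psi_i,e)|\le\delta^s$ for all $i$. By (14), $|(\kappa(t),e)|\le C\delta^{s-1}$ at the sampled parameters. Local polynomial interpolation extends this bound to all $t$. Since the transport of $e$ to $y$ is orthogonal to $\sigma(y)$, equation (4) gives
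$$|(\sigma(y),e)|\le\int|(\kappa(t),e)|\,\mathrm dt\le C\delta^{s-1}.$$
Interpolating on the grid, we obtain $\|Ae\|_{C(D)}\le C\delta^{s-1}$.

It remains to enforce the hypothesis on $e$. Consider the singular value decomposition of $Ec=\sum c_iP\Psi_i$. For each unit right singular vector $c$ with singular value at least $\delta^s$, apply Lemma 4 to $\psi=Ec/\sqrt M$ with $t=\sqrt M\delta^{-s}$. Then $\vartheta=\pi/2$, so (8) removes the corresponding left singular vector exactly.

The product $\Phi$ of $P$ and these words satisfies $\|E^*\Phi\|\le\delta^s$. Thus $\Phi e$ meets the hypothesis whenever $\|e\|\le1$. The cost is at most $CM^{5/2}\delta^{-s}\le C\delta^{-s-5(n+1)/2}$, which proves the theorem. ∎

## VI. Gaussian and Inverse Multiquadric Kernels

For these kernels, the power function decays exponentially in the reciprocal of the fill distance [14]. The best rate in time is nevertheless algebraic. The lower bound below also covers trajectories that depend on the data.

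**Theorem 4.** *Let the kernel be of analytic type, let $F$ be real analytic near $\Omega$, and let $\eta>0$. Then $\mathcal E_0(T,\Omega)\le C_\eta T^{-1+\eta}$ for $T\ge1$. Conversely, there are $T_j\to\infty$ and unit vectors $w_j$ such that, for every schedule, the solution with $e(0)=w_j$ satisfies*
$$\|Ae(t)\|_{C(\Omega)}\ge c_\eta T_j^{-1-\eta}\qquad\text{for all }t\le T_j .$$

*Proof.* Theorem 3 with large $s$ gives the bound $CT^{-1+\eta/2}$ on any region $D$. For $\|e\|\le1$, the functions $Ae$ are holomorphic and uniformly bounded on a complex neighborhood of $\Omega$. They are therefore within $C\varrho^m$ of polynomials of degree $m$ on $\Omega$, for some $\varrho<1$.

By the multivariate Remez inequality [18], for each $\zeta>0$ we have $\|p\|_{C(\Omega)}\le(1+\zeta)^m\|p\|_{C(D)}$ for all $m$ and all polynomials $p$ of degree $m$, provided that $\Omega\setminus D$ has sufficiently small volume. Taking $m=\lceil\log T/\log(1/\varrho)\rceil$ and $\zeta$ small proves the upper bound.

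For the lower bound, let $w=w_j$ be a unit right singular vector of the compact operator $A:H\to L^2(\Omega)$, with singular value $\tau_j>0$. Then $\tau_j\to0$. The functions $Aw_j$ are bounded in every $C^m(\Omega)$, so interpolation gives
$$\|Aw\|_{C^2(\Omega)}\le\epsilon\triangleq C\tau_j^{1/(1+\eta)} .$$
Since $\nabla(Aw)(0)=DF(0)^{\mathsf T}\nabla w(0)$, we have $|\nabla w(0)|\le C\epsilon$.

By (2) and (3), the Gram matrix of the vectors $\Pi u_i$ is at least $\frac14I$. Hence some $w''$ in their span has $\nabla w''(0)=\nabla w(0)$ and $\|w''\|\le C\epsilon$. Put $w'=w-w''$. Then $|Aw'|\le C\epsilon|x|^2$ and $|\nabla Aw'|\le C\epsilon|x|$. Because $\|\Pi\ell_x\|\asymp|x|$, the map
$$Y(x)=Aw'(x)\,\frac{\Pi\ell_x}{\|\Pi\ell_x\|^2},\qquad Y(0)=0,$$
is $C\epsilon$-Lipschitz on $\Omega$.

The vector $d=e-w'+Y(x(t))$ lies in the range of $\Pi$ and satisfies $(\ell_x,d)=(\ell_x,e)$. Therefore
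$$\dot d=-a\,(\Pi\ell_x,d)\,\Pi\ell_x+\tfrac{\mathrm d}{\mathrm dt}Y(x(t)).$$
The first term is dissipative, so $\|d(t)\|\le C\epsilon(1+t)$. For large $j$, it follows that $\|e(t)-w\|\le\frac12$ up to time $T_j=c/\epsilon$. Until then,
$$\|Ae(t)\|_{L^2}\ge\tau_j\,(e(t),w)\ge\tau_j/2\ge cT_j^{-1-\eta}.\qquad∎$$

## VII. Explicit Time Bounds and Fill Distances

Let the kernel be of Sobolev type. For centers with fill distance $h$, the approximation error $\|A(I-\Pi_N)v\|_{C(\Omega)}$ that governs the bounds of [1] is $O(h^s)$ on the unit ball of $H$ [14]. By Theorem 1, the critic cannot guarantee an error of this order on a cube before time $ch^{-(s+n)}$. With a gain bounded independently of $h$, it cannot do so before time $ch^{-(2s+n)}$. This is consistent with the dead-zone theorem of [1], which bounds the error only at the current state.

The delay is not caused by a lack of data. A trajectory of length $T$ can have fill distance $O(T^{-1/(n-1)})$. The minimum-norm correction that matches all observations on it has Hamiltonian error $O(T^{-s/(n-1)})$, by the estimate for Sobolev functions with scattered zeros [14]. For the Matérn-$5/2$ kernel in the plane, $s=3/2$, and the uniform errors on a region compare as follows.

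| Method | Worst-case Hamiltonian error |
|---|---|
| Interpolation of stored data | at most $CT^{-3/2}$ |
| Gradient critic, best schedule | $T^{-3/7+o(1)}$ |
| Gradient critic, bounded gain | at least $cT^{-3/10}$ |

<u>Remark 2</u>: The fill-distance rates in [1] are stated for $v=\int_\Omega\mathfrak K(\cdot,y)u(y)\,\mathrm dy$ with $\|u\|_{L^2}\le R$. For a Sobolev–Matérn kernel with integer $k$, the function $w$ in Theorem 1 has this form. Indeed, the kernel is a fundamental solution of a differential operator of order $2k$. Applying that operator to $w$ gives $u$, with $\|u\|_{L^2}\le CT^{k/(s+n)}$. Rescaling $w$ yields the lower bound $cRT^{-(s+k)/(s+n)}$ on this smaller class.

## VIII. Conclusions

This paper has bounded the convergence in time of the online gradient critic for all gains and all sufficiently dense centers. For kernels of Sobolev type and data-independent trajectories, the exponent in $C^\alpha$ is at most $(s-\alpha)/(s+n)$. With free steering, this exponent is sharp on regions when $\alpha\ge(s-n)/2$. For Gaussian and inverse multiquadric kernels with analytic dynamics, the sharp exponent in the uniform norm is one.

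The exact exponent remains open for $\alpha<(s-n)/2$. In the uniform norm, Theorems 1 and 3 show that it is $1-\Theta(1/s)$ as $s\to\infty$ with $n$ fixed. The schedules constructed here use very large gains and an unquantified number of centers. They show that the lower bounds cannot be improved in the stated ranges, and they are not proposed as practical algorithms.
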